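# The Price of Unknown Correlations in Testing High-Dimensional Mean Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension $p$ exceeds the sample size $n$, one substitute for Hotelling's $T^2$ test is to search for small groups of strongly correlated covariates and add up their Hotelling statistics. We determine how much power such a search, or any other test, can recover. The data are normal, the covariates form unknown independent blocks of size at most $s$, and the eigenvalues of the covariance matrix are unrestricted. For every fixed $s$ and all $n\ge s+5$, the smallest uniformly detectable value of $n\mu^T\Sigma^{-1}\mu$ has exact order $\sqrt p\,p^{2(s-1)/(n-s)}$, compared with $\sqrt p$ when the blocks are known. This rate is attained by a screened Hotelling statistic whose selection bias is removed exactly. We also find the exact exponent for blocks of growing size. For $2\le s\le p^\gamma$ with $\gamma<1/2$, and $s/n$ bounded away from one, the known-covariance rate is attainable if and only if $s\log p=O(n)$. The known-covariance power is attainable if and only if $s\log p=o(n)$. The results cover both the one-sample and the two-sample problem.

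## 1 Introduction

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors with $\Sigma$ unknown, and consider testing

$$H_0:\mu=0\qquad\text{versus}\qquad H_1:\mu\ne0 .$$

The power of Hotelling's (1931) test depends on the parameters through $\Delta=n\mu^T\Sigma^{-1}\mu$. If $\Sigma$ were known, the chi-square test would detect $\Delta$ of order $\sqrt p$, and no test could do better (see Baraud, 2002). For $p\ge n$ the sample covariance matrix is singular, and one has to decide which correlations to estimate. The methods most relevant here fall into three categories.

1. The first category leaves the correlations out of the quadratic form (Bai and Saranadasa, 1996; Srivastava and Du, 2008; Chen and Qin, 2010). These tests can miss an arbitrarily large $\Delta$ when the signal lies in a contrast between highly correlated covariates.

2. The second category transforms the data by a structured estimate of $\Sigma^{-1}$ (Cai, Liu and Xia, 2014; Li, Qiu and Li, 2017; Chen, Li and Zhong, 2019). The theory concerns regimes in which this matrix can be estimated well.

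3. The third category adds up Hotelling statistics over small groups. Feng et al. (2017) used blocks. Hu, Tong and Genton (2024) proposed the pairwise Hotelling test (PHT), which selects strongly correlated pairs from the data and treats the remaining covariates one at a time. They derived its power under bounded eigenvalues, polynomial growth of $p$, and a margin condition that makes the selection consistent.

Hu, Tong and Genton, following Bickel and Levina (2004), point to a conflict: strong correlations carry power, but a small sample produces many spurious ones. Their conditions exclude both sides of this conflict. With bounded eigenvalues the first category already achieves the rate $\sqrt p$, and with consistent selection there are no spurious pairs. Other optimality results for unknown $\Sigma$ concern Euclidean separation (Blanchard and Fermanian, 2021) or dominant principal components (Wang, 2027). To our knowledge, the cost of not knowing which covariates belong together has not been determined.

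We determine this cost when the covariates form unknown independent blocks of size at most $s$. The rate $\sqrt p$ is multiplied by

$$K=(p/s)^{2(s-1)/(n-s)}. \tag{1.1}$$

For fixed $s$ this is exact up to constants, even when $n$ is fixed. For growing $s$ the factor is $K^{1+o(1)}$ when $K\to\infty$. Verzelen (2012) found factors of the form $\exp\{Cs\log(p/s)/n\}$ in minimax risks for sparse regression. Our problem is different, since $\mu$ need not be sparse, and we identify the constant in the exponent.

The optimal test for fixed $s$ has the form of PHT, with three changes. Its threshold lets up to order $p$ spurious groups pass. Larger groups receive geometrically smaller weights. The selection bias is removed exactly by the Stein–Haff identity (Haff, 1979). The lower bound hides about $\sqrt p$ true dependencies among the spurious ones, using the soft-covering idea of Wyner (1975).

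Section 2 presents the tests and the results for one sample, and Section 3 treats two samples. Section 4 concludes. All proofs are in the Appendices.

## 2 One-Sample Test

Put $m=n-1$ and $d=m-s+1=n-s$. A Helmert rotation turns the sample into the independent pair

$$Y=\sqrt n\,\bar X\sim N_p(\nu,\Sigma),\qquad W\in\mathbb R^{m\times p}\text{ with i.i.d. }N_p(0,\Sigma)\text{ rows}, \tag{2.1}$$

where $\nu=\sqrt n\mu$. Let $A=W^TW$. A subscript $S$ denotes the subvector or principal submatrix on a nonempty index set $S$. For $|S|\le s$, let

$$T_S=Y_S^TA_S^{-1}Y_S,\qquad \Delta_S=\nu_S^T\Sigma_S^{-1}\nu_S .$$

Thus $mT_S$ is Hotelling's statistic for the group $S$. For a matrix $G$ and a partition $\pi$ of its indices, $G^\pi$ is obtained by setting to zero all entries that link different parts.

For $\kappa\in[1,\infty]$, let $\mathcal C(s,\kappa)$ be the set of positive definite $\Sigma$ such that

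- $\Sigma=\Sigma^{\mathcal P}$ for some partition $\mathcal P$ of $\{1,\dots,p\}$ into blocks of size at most $s$;
- $\Sigma\succeq\kappa^{-1}\operatorname{diag}(\Sigma)$.

The second requirement is void when $\kappa=\infty$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The maximin power and the minimax separation are

$$\Pi(\rho)=\sup_\varphi\ \inf_{\Sigma\in\mathcal C(s,\kappa),\ \Delta\ge\rho}E\varphi,\qquad \rho^*(s,\kappa)=\inf\{\rho:\Pi(\rho)\ge1-\beta\}.$$

Here $\varphi$ ranges over all tests with level at most $\alpha$ on $\mathcal C(s,\kappa)$.

### 2.1 Screened Hotelling's test statistic

For a partition $\pi$ of $S$ with $|\pi|$ parts, Wilks' statistic is

$$\Lambda_\pi(A_S)=\det A_S\Big/\prod_{D\in\pi}\det A_D .$$

We retain a group only if every way of splitting it shows strong dependence. Let

$$\theta=c_s\,p^{2/d},$$

where $c_s\ge1$ is the constant in Lemma 3 of Appendix A. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. The screening weight is

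$$\phi_S=\phi(A_S)=\prod_{\pi:\,|\pi|\ge2}\psi\{\theta^{|\pi|-1}\Lambda_\pi(A_S)\},$$

with $\phi_S=1$ for a single covariate. Screening favours groups whose $A_S$ is nearly singular by chance, and so it inflates $T_S$. To correct for this, put

$$f_S=\phi_S\{(m-|S|-1)T_S-|S|\}+2\,\frac{\partial}{\partial u}\phi(A_S+uY_SY_S^T)\Big|_{u=0},$$

and define

$$U=\sum_{1\le|S|\le s}\theta^{1-|S|}f_S. \tag{2.2}$$

For $s=2$, let $\hat r_{ij}$ be the sample correlation and $x_{ij}=\theta(1-\hat r_{ij}^2)$. Then

$$U=\sum_i\{(m-2)T_i-1\}+\frac1\theta\sum_{i<j}\Big[\psi(x_{ij})\{(m-3)T_{ij}-2\}+2x_{ij}\psi'(x_{ij})(T_{ij}-T_i-T_j)\Big].$$

The threshold $1-\hat r_{ij}^2\asymp p^{-2/(n-2)}$ is the scale at which each covariate begins to have spurious partners (Hero and Rajaratnam, 2011).

**Lemma 1.** *Let $s\ge2$ and $d\ge5$.*

*(i) For every $\nu$, every positive definite $\Sigma$ and $|S|\le s$, we have $Ef_S=\Delta_S\,E\phi_S$.*

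*(ii) Let $\Sigma\in\mathcal C(s,\infty)$ have partition $\mathcal P$, and put $g_B=\max_{S\subseteq B}\theta^{1-|S|}\Delta_S$ for $B\in\mathcal P$. Then, with constants $c,C>0$ depending only on $s$,*

$$EU\ge c\sum_{B\in\mathcal P}g_B,\qquad \operatorname{Var}(U)\le C\Big(p+\sum_{B\in\mathcal P}g_B^2\Big).$$

Appendix B.1 contains the proof. By part (i), $U$ has mean exactly zero under $H_0$, and a wrongly selected group never lowers its mean under $H_1$.

The *screened Hotelling test* (SHT) rejects when

$$\max\Big\{U,\ \max_{|S|\le s}\theta^{1-|S|}mT_S\Big\}>C_0\sqrt p ,$$

where $C_0$ is a sufficiently large constant depending only on $s$ and $\alpha$. The inner maximum covers signals concentrated in one block.

### 2.2 Minimax results for blocks of bounded size

**Theorem 2.1.** *Fix $s\ge2$. There are $c,C>0$, depending only on $s,\alpha,\beta$, such that for all $n\ge s+5$, $p\ge s$ and $\kappa\in[1,\infty]$,*

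$$c\sqrt p\,\min(\kappa,K)\le\rho^*(s,\kappa)\le C\sqrt p\,\min(\kappa,K).$$

*SHT attains the upper bound for all $\kappa$ simultaneously. In particular,*

$$\rho^*(s,\infty)\asymp p^{\frac12+\frac{2(s-1)}{n-s}} .$$

Appendix B.2 contains the proof. The same argument, applied to the sum over the true blocks with $\phi_S=\theta=1$, gives the rate $\sqrt p$ when $\mathcal P$ is known. Hence $K$ is the cost of not knowing the grouping. Applied to single covariates only, the argument gives the rate $\kappa\sqrt p$. So when $\kappa\lesssim K$, no use of the correlations improves on the rate of a diagonal test. Once $\kappa$ exceeds $K$, screening prevents any further loss.

### 2.3 Asymptotic results for blocks of growing size

We now consider sequences $(n,p,s)$ with $\kappa=\infty$, under the following conditions.

- (C1) $d\ge\max(5,\tau m)$ for a fixed $\tau\in(0,1)$.
- (C2) $2\le s\le p^\gamma$ for a fixed $\gamma<1/2$.

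Condition (C1) keeps the block size away from the sample size, and (C2) is a sparsity condition. Together they give $\log K\asymp s\log p/n$. Neither limits how fast $p$ may grow.

The constants in Lemma 1 depend on $s$, so we use a second test. Fix $0<\eta\le\tau/8$ and let $\ell=\lceil\eta m\rceil$. Split the rows of $W$ into $W_1,W_2,W_3$, with $m-2\ell$, $\ell$ and $\ell$ rows. Let $\operatorname{cond}_s(G,H)$ be the smallest ratio $b/a$ such that $aH_S\preceq G_S\preceq bH_S$ for all $|S|\le s$.

**Step 1.** With $G=W_1^TW_1/m$, choose $\mathcal Q$ to minimize $\operatorname{cond}_s(G,G^{\mathcal Q})$ among partitions with parts of size at most $s$.

**Step 2.** Set $\hat\Sigma=(G+W_2^TW_2/m)^{\mathcal Q}$.

**Step 3.** Let $Q_0=Y^T\hat\Sigma^{-1}Y$, and let $Q_1,\dots,Q_\ell$ be the same quadratic form at the rows of $W_3$. Reject if $1+\#\{i\ge1:Q_i\ge Q_0\}\le\alpha(\ell+1)$.

We call this the *split test*. Step 3 is a standard rank calibration, also used by Wang (2027). By exchangeability, the level is at most $\alpha$ for every $\Sigma$.

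**Theorem 2.2.** *Assume (C1) and (C2). If $K=O(1)$, then $\rho^*(s,\infty)\asymp\sqrt p$. If $K\to\infty$, then*

$$\rho^*(s,\infty)=\sqrt p\,K^{1+o(1)}.$$

*Hence $\rho^*(s,\infty)=O(\sqrt p)$ if and only if $s\log p=O(n)$.*

Appendix B.3 contains the proof. We turn next from the rate to the power. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. With $\Sigma$ known, the maximin power at $\Delta=h\sqrt{2p}$ is that of the chi-square test, which tends to $\Phi(h-z_\alpha)$.

**Theorem 2.3.** *Assume (C1) and (C2), let $p\to\infty$, and fix $h>0$. Then*

$$\Pi(h\sqrt{2p})\to\Phi(h-z_\alpha)\quad\text{if and only if}\quad s\log p=o(n).$$

*In that case the split test attains the limit.*

Appendix B.4 contains the proof. One may ask whether blocks can be replaced by a bound on the number of nonzero entries in each row of $\Sigma$. Without an eigenvalue condition they cannot.

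**Proposition 2.4.** *Let $p>n$, and replace $\mathcal C(s,\kappa)$ by the class of all positive definite tridiagonal matrices. Then $\Pi(\rho)=\alpha$ for every $\rho<\infty$.*

## 3 Two-Sample Test

Suppose that we have independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, and wish to test $\mu_1=\mu_2$. Let $N=n_1+n_2$. Take $Y$ to be $(n_1n_2/N)^{1/2}$ times the difference of the sample means, and let $W$ consist of $m=N-2$ orthonormal residual contrasts. Then (2.1) holds, with

$$\Delta=\frac{n_1n_2}{N}(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2).$$

We define $\Pi$ and $\rho^*$ using all tests of the two full samples.

**Theorem 3.1.** *Theorems 2.1–2.3 and Proposition 2.4 hold for the two-sample problem with $n$ replaced by $N-1$.*

Appendix C contains the proof. Both tests are invariant under a common shift of the samples, and no condition on $\mu_1$ itself is needed.

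For a sense of scale, the tumour data analysed by Hu, Tong and Genton (2024) have $p=2308$ and $N=29$. There $K$ is about 1.7 for $s=2$, 8.4 for $s=5$, and 231 for $s=10$.

## 4 Conclusion

We have determined how much of the known-covariance performance survives when the correlated groups must be found from the data. Asymptotically nothing is lost when $s\log p=o(n)$. When $s\log p\asymp n$, some power is lost but the rate is kept. Beyond that, the rate deteriorates by the factor (1.1), up to constants for fixed $s$ and up to $K^{o(1)}$ in general.

The results assume normality and a known upper bound $s$. SHT runs in polynomial time for fixed $s$, but its critical value is a conservative constant. The split test requires a combinatorial search. We have not studied either test numerically. The factor $K^{o(1)}$, the cases $1\le n-s\le4$, and blocks of size $\sqrt p$ or more remain open.

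## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* 10, 989–1010.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. B* 76, 349–372.

Chen, S. X., Li, J. and Zhong, P.-S. (2019). Two-sample and ANOVA tests for high dimensional means. *Ann. Statist.* 47, 1443–1474.

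Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

Feng, L., Zou, C., Wang, Z. and Zhu, L. (2017). Composite $T^2$ test for high-dimensional data. *Statist. Sinica* 27, 1419–1436.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9, 531–544.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening. *J. Amer. Statist. Assoc.* 106, 1540–1552.

Hotelling, H. (1931). The generalization of Student's ratio. *Ann. Math. Statist.* 2, 360–378.

Hu, Z., Tong, T. and Genton, M. G. (2024). A pairwise Hotelling method for testing high-dimensional mean vectors. *Statist. Sinica* 34, 229–256. arXiv:2003.04636.

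Li, J., Qiu, Y. and Li, L. (2017). A neighborhood-assisted Hotelling's $T^2$ test for high-dimensional means. arXiv:1712.01798.

Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. *J. Multivariate Anal.* 99, 386–402.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6, 38–90.

Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 163–179.

## Appendix A: Some preliminary results

We use two standard facts. With $r=|S|$, and with independent numerator and denominator,

$$T_S\sim\chi^2_r(\Delta_S)/\chi^2_{m-r+1},\qquad\text{and}\qquad P(\chi^2_k\le xk)\le(ex)^{k/2}. \tag{A.1}$$

We write $W_S$ for the columns of $W$ indexed by $S$.

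**Lemma 2.** *For a positive definite $G$, a partition $\pi$ of its indices and a vector $y$,*

$$\max_{D\in\pi}y_D^TG_D^{-1}y_D\le y^TG^{-1}y\le\frac{e}{\Lambda_\pi(G)}\sum_{D\in\pi}y_D^TG_D^{-1}y_D .$$

*Proof.* The first inequality follows from $y^TG^{-1}y=\sup_v(v^Ty)^2/v^TGv$. Let $G$ have order $r\ge2$. The matrix $(G^\pi)^{-1/2}G(G^\pi)^{-1/2}$ has trace $r$ and determinant $\Lambda_\pi(G)$. Its $r-1$ largest eigenvalues have product at most $\{r/(r-1)\}^{r-1}\le e$. Its smallest eigenvalue is therefore at least $\Lambda_\pi(G)/e$. ∎

The statistic $\Lambda_\pi(A_S)$ depends only on the column spaces of the matrices $W_D$, $D\in\pi$.

**Lemma 3.** *Let $|S|\le s$. Suppose that one of these spaces is fixed, and that the others are independent and uniformly distributed. There is $c_s\ge1$, depending only on $s$, such that $P\{\Lambda_\pi(A_S)\le x\}\le(c_sx)^{d/2}$ for all $x>0$. Consequently,*

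$$P\{\theta^{|\pi|-1}\Lambda_\pi(A_S)\le x\}\le p^{1-|\pi|}x^{d/2}. \tag{A.2}$$

*Proof.* Both claims are trivial for $|\pi|=1$. Otherwise list the $r=|S|$ columns part by part, starting with the $r_1$ columns of the fixed part. By the classical factorization (Anderson, 2003, Section 9.3), $\Lambda_\pi$ is distributed as $\prod_{j=r_1+1}^r\beta_j$. The factors are independent, $\beta_j\sim\mathrm{Beta}\{(m-j+1)/2,a_j/2\}$, and $a_j\in[1,s]$ counts the columns in earlier parts. By rotation invariance, fixing the first space does not affect this law.

Put $k=(m-r+1)/2\ge d/2$. The beta density gives $P(\beta_r\le x)\le Cm^{s/2}(2x)^k$. For $j<r$,

$$E\beta_j^{-k}=\frac{\mathrm B\{(r-j)/2,a_j/2\}}{\mathrm B\{(m-j+1)/2,a_j/2\}}\le Cm^{s/2}.$$

Conditioning on the factors with $j<r$, and using $m\le2k+s$, we get

$$P(\Lambda_\pi\le x)\le Cm^{s^2/2}(2x)^k\le(c_sx)^k .$$

The exponent may be lowered to $d/2$, since the bound is trivial when $c_sx>1$. The definition of $\theta$ then gives (A.2). ∎

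**Lemma 4.** *Let $F$ be a $k\times r$ standard normal matrix with $r\le s$.*

*(i) All singular values of $F$ lie within $\sqrt s+u$ of $\sqrt k$, with probability at least $1-2e^{-u^2/2}$.*

*(ii) If $k\ge s\ge2$, then $P\{\lambda_{\min}(F^TF)\le xk\}\le\{e^2xk^2/(k-s+1)^2\}^{(k-s+1)/2}$.*

*(iii) Let $H$ be a fixed positive definite matrix and $\tilde H=H+F^TF/m$. For $0<x\le M/4$,*

$$P\{\lambda_{\min}(\tilde H)\le x,\ \lambda_{\max}(\tilde H)\le M\}\le(4M)^{r/2}(\det H)^{-1/2}(16emx/k)^{k/2}.$$

*Proof.* Part (i) is Theorem II.13 of Davidson and Szarek (2001). Part (ii) is Proposition A.3 of Halko, Martinsson and Tropp (2011), with interlacing when $r<s$.

For (iii), let $\mathcal V=\{v:\|v\|\ge1/2,\ v^T\tilde Hv\le4x\}$. On the stated event, $\mathcal V$ contains the ball of radius $\sqrt{x/M}$ around a unit eigenvector for $\lambda_{\min}(\tilde H)$. A fixed $v$ can lie in $\mathcal V$ only if $v^THv\le4x$, and then with probability at most $P(\chi_k^2\le16mx)$. Apply Markov's inequality to the volume of $\mathcal V$, and use (A.1). ∎

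In the next lemma, $e_1$ is the first basis vector of $\mathbb R^{m+1}$. Densities and integrals on the unit sphere refer to the uniform probability measure.

**Lemma 5.** *Let $m\ge3$, $0<a\le1/3$ and $0\le\varrho<1$. Let $y,y'\in\mathbb R^{m+1}$ be centred and jointly normal, each with covariance $I+ae_1e_1^T$, and with cross-covariance $\varrho I$. Let $w(\omega,\omega')$ be the continuous joint density of $y/\|y\|$ and $y'/\|y'\|$. Then, for an absolute constant $C$,*

$$\Psi(\varrho):=\int w(\omega,\omega)\,d\omega\le\frac{C}{\sqrt a}\Big(\frac{1+\varrho}{1-\varrho}\Big)^{(m-1)/2}.$$

*Proof.* The covariance of $(y,y')$ has determinant at least $2a(1-\varrho^2)^m$. Put $v=\omega_1^2$. At $(y,y')=(r\omega,r'\omega)$, the quadratic form in the normal density is $k_+x^2+k_-z^2$, where $x=(r+r')/\sqrt2$, $z=(r-r')/\sqrt2$, and

$$k_\pm=\frac{1-v}{1\pm\varrho}+\frac{v}{1+a\pm\varrho}.$$

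These coefficients satisfy

$$k_+\ge\frac{1-v/4}{1+\varrho}\ge\frac{(1-v)^{1/4}}{1+\varrho},\qquad k_-\ge\frac{1-v}{1-\varrho}.$$

Since $rr'\le x^2/2$,

$$\int_0^\infty\!\!\int_0^\infty(rr')^me^{-(k_+x^2+k_-z^2)/2}\,dr\,dr'\le\sqrt\pi\,\Gamma(m+\tfrac12)\,k_+^{-m-1/2}k_-^{-1/2}.$$

Multiplying $\sqrt\pi\,\Gamma(m+\frac12)$ by $(2\pi)^{-m-1}$ and by the squared area of the sphere gives $2^{1-m}\sqrt\pi\,\Gamma(m+\frac12)/\Gamma\{(m+1)/2\}^2$. This is bounded, by Stirling's formula. Therefore

$$w(\omega,\omega)\le\frac C{\sqrt a}\Big(\frac{1+\varrho}{1-\varrho}\Big)^{(m-1)/2}(1-v)^{-m/4-5/8}.$$

Under the uniform measure, $v\sim\mathrm{Beta}(1/2,m/2)$. The last factor has mean $\mathrm B(1/2,m/4-5/8)/\mathrm B(1/2,m/2)$, which is bounded for $m\ge3$. ∎

**A prior for the lower bounds.** Fix $\zeta\in(0,1/2]$, $a\in(0,1/3]$ and $c_1>0$. Let $\epsilon\in(0,1]$, $t=s-1$ and $\delta=c_1/\sqrt p$. Stack $Y^T$ on top of $W$, so that each covariate is a column in $\mathbb R^{m+1}$.

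The first $\lceil\zeta p\rceil$ columns form a standard normal matrix $F$, called the pool. The other $p'$ columns are generated in turn. With probability $1-\delta$, column $j$ is $\sigma_jz_j$. With probability $\delta$ it is *active* and equals

$$\sigma_j\big(\sqrt{1-\epsilon}\,Fb_j+\sqrt\epsilon\,z_j+\xi_je_1\big). \tag{A.3}$$

Here $z_j$ is standard normal, $\xi_j\sim N(0,a)$, and $\log\sigma_j$ is uniform on $[-L,L]$. The support of $b_j$ is a uniformly chosen set of $t$ pool columns that have not yet been used. On its support, $b_j=u/\|u\|$ with $u$ uniform on $[1,2]^t$, so the nonzero entries lie in $[1/(2\sqrt t),2/\sqrt t]$. The draws are otherwise independent. If fewer than $\zeta p/2$ pool columns are unused, we use (A.3) with $\epsilon=1$.

Let $b,b'$ be independent draws of $b_j$ when $q$ pool columns are unused. Let $J$ be the size of the intersection of their supports, and put

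$$\varrho=(1-\epsilon)b^Tb',\qquad \Xi=\max_{\zeta p/2\le q\le p}E\{\Psi(\varrho);\,J\ge1\}.$$

**Lemma 6.** *Assume (C2), $m\ge3$ and $\kappa\ge2/\epsilon$. Define $h_0>0$ by $h_0^2=(1-\zeta)c_1^2\{(1-a^2)^{-1/2}-1\}$. For each fixed $0<x<(1-\zeta)c_1a$,*

$$\Pi(x\sqrt p/\epsilon)\le\Phi(h_0-z_\alpha)+c_1\sqrt\Xi+o(1) \tag{A.4}$$

*as $p\to\infty$, uniformly in $m,s,\epsilon,\kappa$. Moreover,*

$$E\{\Psi(\varrho);\,J\ge1,\ \varrho\le7/8\}\le\frac C{\sqrt a}\Big[\exp\Big\{\frac{t^2}{q}e^{8(1-\epsilon)m/t}\Big\}-1\Big]. \tag{A.5}$$

*Proof.* Condition on the activity indicators and on all $b_j,\xi_j,\sigma_j$. The data then follow (2.1), and each active column forms a block with the support of its $b_j$. The smallest eigenvalue of the correlation matrix is at least $1-\sqrt{1-\epsilon}\ge\epsilon/2$, so $\Sigma\in\mathcal C(s,\kappa)$.

There are $O_P(\sqrt p)$ active columns and $t=o(\sqrt p)$. With probability tending to one, the number of unused pool columns therefore stays above $\zeta p/2$, and $\Delta=\sum_{j\text{ active}}\xi_j^2/\epsilon$. By the law of large numbers, $P(\Delta\ge x\sqrt p/\epsilon)\to1$.

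Let $P_\epsilon$ be the marginal law of the data. Let $P_{\rm null}$ be the law when $\delta=0$, which is a mixture of null distributions.

*Comparing $P_1$ with $P_{\rm null}$.* These laws arise, by the same randomization, from $p'$ i.i.d. observations with laws $(1-\delta)N(0,1)+\delta N(0,1+a)$ and $N(0,1)$. The likelihood ratio for one observation is $1+\delta g$, where under the null $Eg=0$ and $Eg^2=(1-a^2)^{-1/2}-1$. The total log likelihood ratio thus converges under the null to $N(-h_0^2/2,h_0^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, a level-$\alpha$ test has power at most $\Phi(h_0-z_\alpha)+o(1)$ under $P_1$.

*Comparing $P_\epsilon$ with $P_1$.* Let $L\to\infty$ with everything else fixed. The log length of column $j$ is $\log\sigma_j$ plus an independent variable whose law does not involve $L$. Replacing it by $\log\sigma_j$ changes either joint law by $o(1)$ in total variation. It therefore suffices to compare the laws of $F$ and the directions $\omega_j$ of the other columns.

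Under $P_1$ the $\omega_j$ are i.i.d. and independent of $F$. Their density is $1-\delta+\delta w_0$, where $w_0$ is the direction density of $N(0,I+ae_1e_1^T)$. Under $P_\epsilon$, condition on $F$ and on all draws made for earlier columns. Then $\omega_j$ has density $1-\delta+\delta\bar w$, where $\bar w$ is the direction density of (A.3) given $F$ and the unused set.

If too few pool columns remain, then $\bar w=w_0$. Otherwise, because the unused set is independent of $F$, averaging over $F$ gives

$$E\bar w=w_0,\qquad E\int\bar w^2=E\Psi(\varrho),\qquad \int w_0^2=\Psi(0).$$

The middle identity holds because two draws from (A.3) that share $F$, with $\sigma_j$ removed, have the joint law in Lemma 5 given $b,b'$. Since $\varrho=0$ when $J=0$, we obtain $E\int(\bar w-w_0)^2\le\Xi$.

Now apply the chain rule for the Kullback–Leibler divergence. By convexity, conditioning on the earlier draws can only increase each term. Bounding each term by the chi-square divergence gives, for $\delta\le1/2$, a total of at most

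$$2p'\delta^2\Xi\le2c_1^2\Xi .$$

Pinsker's inequality yields (A.4).

For (A.5), note that $\log\{(1+\varrho)/(1-\varrho)\}\le4\varrho$ on $[0,7/8]$, and that $\varrho\le4(1-\epsilon)J/t$. Lemma 5 then gives $\Psi(\varrho)\le Ca^{-1/2}e^{8(1-\epsilon)mJ/t}$. A union bound gives

$$P(J\ge j)\le\binom tj(t/q)^j . \tag{A.6}$$

Summing over $j\ge1$ proves (A.5). ∎

## Appendix B: Proofs of Lemma 1, Theorems 2.1–2.3 and Proposition 2.4

### B.1 Proof of Lemma 1

Constants depend only on $s$, and $r=|S|$.

**Part I: The identity.** The density of $A_S$ is proportional to $(\det A_S)^{(m-r-1)/2}\exp\{-\operatorname{tr}(\Sigma_S^{-1}A_S)/2\}$. Since $m-r-1\ge3$, it vanishes on the boundary of the positive definite cone. The derivative of $\log\Lambda_\pi$ in the direction $Y_SY_S^T$ is $T_S-\sum_{D\in\pi}T_D$. By Lemma 2, its absolute value is at most $sT_S$. Hence the derivative $\dot\phi_S$ in the definition of $f_S$ satisfies

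$$|\dot\phi_S|\le CT_S1_{\mathcal E_S},\qquad \mathcal E_S=\{\theta^{|\pi|-1}\Lambda_\pi(A_S)\le1\text{ for all }\pi\}. \tag{B.1}$$

Given $Y$, we may therefore integrate by parts in this direction. This gives the Stein–Haff identity

$$E\{(m-r-1)\phi_ST_S+2\dot\phi_S\mid Y\}=Y_S^T\Sigma_S^{-1}Y_S\,E\phi_S .$$

The right side has mean $(r+\Delta_S)E\phi_S$, which proves (i).

**Part II: The mean.** Fix a block $B$ with $g_B>0$ and a large constant $M$. Choose $S\subseteq B$ to maximize $(M\theta)^{1-|S|}\Delta_S$. Then $\theta^{1-r}\Delta_S\ge M^{1-s}g_B$.

Let $\pi$ split $S$ into $k\ge2$ parts. Each part has $|D|\le r-k+1$, so maximality gives $\Delta_D\le(M\theta)^{1-k}\Delta_S$. Lemma 2, applied to $\Sigma_S$ and $\nu_S$, now yields

$$\theta^{k-1}\Lambda_\pi(\Sigma_S)\le es/M .$$

By Lemma 4 and $m\le sd$, we have $C^{-1}\Sigma_S\preceq A_S/m\preceq C\Sigma_S$ with probability at least $1/2$. On that event $\Lambda_\pi(A_S)\le C^{2s}\Lambda_\pi(\Sigma_S)$ for every $\pi$. For $M$ large enough, it follows that $E\phi_S\ge1/2$.

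By (i), this group contributes at least $cg_B$ to $EU$, and every group contributes a nonnegative amount. Summing over $B$ gives the bound on the mean.

**Part III: The variance.** Let $\mathcal K(S)$ be the set of true blocks that meet $S$. Let $k=|\mathcal K(S)|$, and let $\pi(S)$ be the partition of $S$ that these blocks induce. Put

$$Z_S=\frac{1_{\mathcal E_S}}{\theta^{k-1}\Lambda_{\pi(S)}(A_S)},\qquad V_B=\max_{D\subseteq B}\theta^{1-|D|}(1+mT_D).$$

By (B.1), Lemma 2, and $r\ge|D|+k-1$ for $D\in\pi(S)$,

$$\theta^{1-r}|f_S|\le CZ_S\sum_{B\in\mathcal K(S)}V_B . \tag{B.2}$$

Since $d\ge5$, (A.1) gives $EV_B^2\le C(1+g_B^2)$.

Let $\mathcal H$ be generated by $Y$ and all $A_B$, $B\in\mathcal P$. The $V_B$ are $\mathcal H$-measurable. Given $\mathcal H$, the frames $W_BA_B^{-1/2}$ are independent and uniformly distributed, so Lemma 3 applies conditionally.

Consider two groups $S,S'$, and write $k'=|\mathcal K(S')|$. If they meet no common block, then $f_S$ and $f_{S'}$ are independent. Suppose that they meet $j\ge1$ common blocks. Let $\mathcal F$ be generated by $\mathcal H$ and the columns of $W$ in those blocks.

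Let $S_0$ be the part of $S$ inside the common blocks. Let $\pi_1$ be obtained from $\pi(S)$ by merging all parts within $S_0$. Define

$$a=\theta^{j-1}\Lambda_{\pi(S_0)}(A_{S_0}),\qquad b=\theta^{k-j}\Lambda_{\pi_1}(A_S).$$

Then $a$ is $\mathcal F$-measurable, $ab=\theta^{k-1}\Lambda_{\pi(S)}(A_S)$, and

$$Z_S\le(ab)^{-1}1\{b\le\min(1,1/a)\}.$$

By (A.2),

$$P(b\le x\mid\mathcal F)\le p^{j-k}x^{d/2},\qquad P(a\le x\mid\mathcal H)\le p^{1-j}x^{d/2}.$$

Integrating these bounds, with $d\ge5$, gives

$$E(Z_S\mid\mathcal F)\le2p^{j-k}\min(a^{-1},a^{-d/2}),\qquad E\{\min(a^{-2},a^{-d})\mid\mathcal H\}\le6p^{1-j}.$$

The corresponding bounds hold for $S'$, and $Z_S,Z_{S'}$ are independent given $\mathcal F$. Put $u=k+k'-j$. By the Cauchy–Schwarz inequality,

$$E(Z_SZ_{S'}\mid\mathcal H)\le24\,p^{1-u}.$$

Integrating (A.2) for $\pi(S)$ also gives $E(Z_S\mid\mathcal H)\le2p^{1-k}$, and we have $p^{1-k}p^{1-k'}\le p^{1-u}$. Thus, by (B.2), the covariance of the terms of $U$ indexed by $S$ and $S'$ is at most

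$$Cp^{1-u}\sum_{B\in\mathcal K(S)\cup\mathcal K(S')}(1+g_B^2)$$

in absolute value. For a given $B$, at most $Cp^{u-1}$ pairs $(S,S')$ together meet exactly $u$ blocks including $B$. Summing over $B$ and $u\le2s$ completes the proof. ∎

### B.2 Proof of Theorem 2.1

**Part I: The upper bound.** Under $H_0$, Lemma 1 and Chebyshev's inequality give $P(U>C_0\sqrt p)\le\alpha/2$ for large $C_0$.

Choose $x_0\le C\log(p/\alpha)$ such that $P(\chi_s^2>x_0)\le\alpha/(4sp^s)$. Note that $x_0/\sqrt p\le Cp^{-2/5}$, $m\le sd$ and $d\ge5$. By (A.1), for $|S|=r$,

$$P\big(mT_S>C_0\theta^{r-1}\sqrt p\big)\le\frac\alpha{4sp^s}+\Big(\frac{emx_0}{dC_0\theta^{r-1}\sqrt p}\Big)^{d/2}\le\frac\alpha{4sp^s}+\Big(\frac C{C_0}\Big)^{d/2}p^{-r}.$$

For large $C_0$, the sum over all $S$ is at most $\alpha/2$. Hence SHT has level at most $\alpha$.

Under the alternative, put $g=\sum_Bg_B$. We have $g_B\ge\theta^{1-s}\Delta_B$ and $\theta^{s-1}\le CK$. Also $\Delta_B\le\kappa\sum_{i\in B}\Delta_{\{i\}}\le\kappa sg_B$. Since $\Delta=\sum_B\Delta_B$,

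$$g\ge c\,\Delta/\min(\kappa,K).$$

Let $C_1$ be a large constant. If some $g_B\ge C_1\sqrt p$, then some group has $\Delta_S\ge C_1\theta^{|S|-1}\sqrt p$. By (A.1), the inner maximum then causes rejection with probability at least $1-\beta$.

Otherwise Lemma 1 gives $EU\ge cg$ and $\operatorname{Var}(U)\le C(p+C_1\sqrt p\,g)$. Chebyshev's inequality gives power at least $1-\beta$ once $g/\sqrt p$ exceeds a large constant.

**Part II: The lower bound.** We prove, under (C1) and (C2), that

$$\rho^*(s,\kappa)\ge c\sqrt p\,\min(\kappa,K), \tag{B.3}$$

with $c$ depending only on $\alpha,\beta,\tau,\gamma$.

First take $\Sigma=I$ and let the $\nu_i$ be independent random signs times $\sqrt{\rho/p}$. The chi-square divergence from the null is $\cosh^p(\rho/p)-1\le e^{\rho^2/(2p)}-1$. This gives the classical bound $\rho^*\ge c\sqrt p$, without any conditions.

We may therefore assume that $\min(\kappa,K)\ge K_0$ for a large constant $K_0$. Since $K\le p^{2/\tau}$, this also makes $p$ as large as we need. For fixed $s$, (C1) holds with $\tau=1/s$ and (C2) then holds with $\gamma=1/3$. So (B.3) implies the lower bound of the theorem.

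Use Lemma 6 with $\zeta=1/2$, $a=1/3$ and

$$\epsilon=\max(M/K,\,2/\kappa),$$

where the constant $M\ge1$ is chosen below. Take $K_0$ large enough that $\epsilon\le1/4$. We claim that $\Xi\le C$.

*The contribution from $\varrho\le7/8$.* By (C1) and (1.1), $m/t\le2\log p/(\tau\log K)$. Hence $e^{8m/t}\le p^{1-2\gamma}$ for large $K_0$. Since $t^2/q\le4p^{2\gamma-1}$, the right side of (A.5) is bounded.

*The contribution from $\varrho>7/8$.* Here $R=\|b-b'\|^2\le1/4$. We first bound $P(R\le y)$ for $y\le1/4$.

The entries outside the common support give $R\ge(t-J)/(2t)$. So $R\le y$ forces $J\ge t(1-2y)$. By (A.6), $q\ge p/4$ and $K^{d/2}=(p/s)^t$, this has probability at most $8^tK^{-(1-2y)d/2}$.

Next condition on $b'$ and on the support of $b$, and let $v$ be the restriction of $b'$ to that support. Recall that $b=u/\|u\|$ with $\sqrt t\le\|u\|\le2\sqrt t$. If $\|b-v\|\le\sqrt y$, then $u$ lies in one of at most $Cy^{-1/2}$ balls of radius $3\sqrt{yt}$, centred at multiples of $v$. Each ball has volume at most $(Cy)^{t/2}$, and $u$ has density at most one. Hence

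$$P(R\le y)\le C^t\,y^{(t-1)/2}K^{-(1-2y)d/2}.$$

We have $1-\varrho\ge\max(\epsilon,R/2)$. If $y$ is the smallest power of two with $y\ge\max(\epsilon,R)$, then Lemma 5 gives $\Psi(\varrho)\le C(8/y)^{(m-1)/2}$. Since $m-t=d$,

$$E\{\Psi(\varrho);\,\varrho>7/8\}\le C^m\sum_y\big(yK^{1-2y}\big)^{-d/2},$$

where the sum runs over the powers of two in $[\epsilon,1/4]$.

On this range, $yK^{1-2y}\ge e^{-2}(yK)^{1/4}$. Indeed, if $y\le1/\log K$, then $K^{2y}\le e^2$ and $yK\ge1$. If $y>1/\log K$, then $(yK)^{3/4}\ge K^{1/2}\ge K^{2y}$ for large $K$.

Since $yK\ge M$, the sum is dominated by a geometric series, and the contribution is at most $C^mM^{-d/8}$. As $m\le d/\tau$, this is at most one for a suitable constant $M$. The claim follows.

Finally, choose $c_1$ so small that $\Phi(h_0-z_\alpha)+c_1\sqrt C<1-\beta$. This is possible because $\alpha<1-\beta$. For large $K_0$, (A.4) gives $\rho^*\ge c_1\sqrt p/(12\epsilon)$, which proves (B.3). ∎

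### B.3 Proof of Theorem 2.2

The lower bounds follow from (B.3). For the upper bounds we may pass to subsequences. Theorem 2.1 covers bounded $s$, so assume $s\to\infty$. Then $m,p\to\infty$ as well. We analyse the split test.

Let $\operatorname{cond}(G,H)$ be the smallest $b/a$ such that $aH\preceq G\preceq bH$. Put $R=\operatorname{cond}(\hat\Sigma,\Sigma)$.

**Part I: Power in terms of $R$.** Condition on $\hat\Sigma$. The test does not change when $\hat\Sigma$ is rescaled, so we may assume that $\Omega=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ has eigenvalues in $[1,R]$.

For $i\ge1$, the difference $Q_0-Q_i$ has mean $\tilde\Delta=\nu^T\hat\Sigma^{-1}\nu\in[\Delta,R\Delta]$. Its variance is at most $4pR^2+4R\tilde\Delta$. If $\Delta\ge xR\sqrt p$ with $x\ge1$, Chebyshev's inequality gives $P(Q_i\ge Q_0)\le8/x$. By Markov's inequality, the conditional type II error is at most

$$\alpha^{-1}\{(\ell+1)^{-1}+8/x\}. \tag{B.4}$$

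**Part II: A deterministic bound on $R$.** Define

$$R_1=\operatorname{cond}_s(G,\Sigma),\qquad R_2=\operatorname{cond}(G^{\mathcal P},\Sigma),\qquad R_3=\operatorname{cond}(\hat\Sigma,\Sigma^{\mathcal Q}).$$

Both $\operatorname{cond}$ and $\operatorname{cond}_s$ are symmetric and submultiplicative. The true blocks have size at most $s$, and $\mathcal Q$ is a minimizer in Step 1. Therefore

$$\operatorname{cond}\{G^{\mathcal P},(G^{\mathcal Q})^{\mathcal P}\}\le\operatorname{cond}_s(G,G^{\mathcal Q})\le\operatorname{cond}_s(G,G^{\mathcal P})\le R_1R_2 .$$

The map $H\mapsto H^{\mathcal Q}$ preserves the semidefinite order, and $(G^{\mathcal Q})^{\mathcal P}=(G^{\mathcal P})^{\mathcal Q}$. So $\operatorname{cond}\{(G^{\mathcal Q})^{\mathcal P},\Sigma^{\mathcal Q}\}\le R_2$. Following the chain $\Sigma,\ G^{\mathcal P},\ (G^{\mathcal Q})^{\mathcal P},\ \Sigma^{\mathcal Q},\ \hat\Sigma$ gives

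$$R\le R_1R_2^3R_3 . \tag{B.5}$$

This bound does not require $\mathcal Q$ to recover $\mathcal P$.

**Part III: The three factors.** The statements below hold with probability $1-O(1/p)$, uniformly in $\Sigma$. Constants may depend on $\tau$.

Let $M=1+\log K$ and $d_1=d-2\ell$. For large $m$ we have $d/d_1\le1+6\eta/\tau$. There are at most $N_s=(ep/s)^s$ groups of size at most $s$. By (C1) and (C2),

$$\log(pN_s)\le s+(s+2)\log(p/s),\qquad \frac{\log p}m\le\frac{C\log K}s .$$

Put $H_S=\Sigma_S^{-1/2}G_S\Sigma_S^{-1/2}$. By Lemma 4(i), (ii) and a union bound, all eigenvalues of all $H_S$ lie in $[c(pN_s)^{-2/d_1},CM]$. For the at most $p$ true blocks, $N_s$ can be replaced by $p$. Hence

$$\log R_1\le\Big(1+\frac{6\eta}\tau+\frac Cs\Big)\log K+\log M+C,\qquad \log R_2\le\frac{C\log K}s+\log M+C .$$

For $R_3$ we use the rows $W_2$, which played no part in choosing $\mathcal Q$. By Bartlett's decomposition, $\det H_S$ is a product of at most $s$ independent variables $\chi_k^2/m$ with $k\ge d_1$. By (A.1), $E(\det H_S)^{-d_1/4}\le C^{sd_1}$. Markov's inequality and a union bound give

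$$-\log\det H_S\le C(s+\log K)\quad\text{for all }|S|\le s .$$

Define $\tilde H_S$ in the same way as $H_S$, but from $G+W_2^TW_2/m$. By Lemma 4(i), $\lambda_{\max}(\tilde H_S)\le CM$ for all $|S|\le s$.

Now condition on $W_1$, and apply Lemma 4(iii) with $k=\ell$ to each of the at most $p$ parts of $\mathcal Q$. This shows that $\lambda_{\min}(\tilde H_D)\ge x$ for all $D\in\mathcal Q$, where

$$\log\frac1x=\log\frac{16e}\eta+\frac C\ell\{\log p+s\log(CM)+s+\log K\}\le C_\eta\Big(1+\log M+\frac{\log K}s\Big).$$

Since $R_3\le CM/x$, (B.5) becomes

$$\log R\le\Big(1+\frac{6\eta}\tau\Big)\log K+C_\eta\Big(1+\log M+\frac{\log K}s\Big).$$

If $K=O(1)$, the right side is bounded. If $K\to\infty$, it equals $\{1+6\eta/\tau+o(1)\}\log K$. Apply (B.4), and recall that $\eta$ can be arbitrarily small. The final assertion of the theorem follows from $\log K\asymp s\log p/n$. ∎

### B.4 Proof of Theorem 2.3

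**Part I: Sufficiency.** The known-covariance problem gives $\limsup\Pi(h\sqrt{2p})\le\Phi(h-z_\alpha)$.

Suppose that $s\log p=o(n)$, so that $\ell\to\infty$. Parts I and II of B.3 did not use $s\to\infty$. Lemma 4(i) and a union bound over all $|S|\le s$ show that $R_1,R_2,R_3\to1$ in probability, uniformly in $\Sigma$. Hence $R\to1$.

Take any sequence of alternatives with $\Delta/\sqrt{2p}\to h'\in[h,\infty]$. If $h'=\infty$, the power tends to one by (B.4). Otherwise condition on $\hat\Sigma$. Lyapunov's theorem gives

$$\frac{Q_1-\operatorname{tr}\Omega}{\sqrt{2p}}\xrightarrow{D}N(0,1),\qquad\frac{Q_0-\operatorname{tr}\Omega}{\sqrt{2p}}\xrightarrow{D}N(h',1).$$

For the second limit, note that the linear term in $Q_0$ has variance at most $4R^2\Delta=o(p)$. The $Q_i$, $i\ge1$, are conditionally i.i.d., so the standardized critical value converges to $z_\alpha$. The power tends to $\Phi(h'-z_\alpha)\ge\Phi(h-z_\alpha)$.

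**Part II: Necessity.** If $s\log p\ne o(n)$, then $m\le C_1t\log p$ along a subsequence, for some constant $C_1$. Fix $\epsilon\in[1/8,1)$ such that $8(1-\epsilon)C_1\le1/2-\gamma$. Then $\varrho\le7/8$ always. For any fixed $\zeta$ and $a$, (A.5) gives

$$\Xi\le\frac C{\sqrt a}\big[\exp\{2p^{\gamma-1/2}/\zeta\}-1\big]\to0 .$$

Let $h_1=(1-\zeta)c_1a/(\sqrt2\,\epsilon)$. The ratio

$$\frac{h_1}{h_0}=\frac{\sqrt{1-\zeta}}{\epsilon}\cdot\frac a{[2\{(1-a^2)^{-1/2}-1\}]^{1/2}}$$

does not depend on $c_1$, and it tends to $1/\epsilon>1$ as $\zeta,a\to0$. Fix $\zeta$ and $a$ so that it exceeds one. Then choose $c_1$ so that $h_0<h<h_1$. Applying (A.4) with $x=\sqrt2\,\epsilon h$ gives, along the subsequence,

$$\limsup\Pi(h\sqrt{2p})\le\Phi(h_0-z_\alpha)<\Phi(h-z_\alpha).\qquad∎$$

### B.5 Proof of Proposition 2.4

It suffices to use $n+1$ covariates and make the others independent standard normal. Let $\mathcal L$ be the Laplacian of a path on $n+1$ vertices. It is tridiagonal, and its kernel is spanned by $\mathbf 1$. Let $V$ be diagonal with i.i.d. entries uniform on $[1,2]$, and put $\Sigma=V\mathcal LV+\epsilon I$.

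Under $H_0$, the stacked $n\times(n+1)$ data matrix is $X_0V+\sqrt\epsilon Z$. Here $Z$ is standard normal and $X_0=(F,-F\mathbf 1)$, where $F\in\mathbb R^{n\times n}$ has a density.

Write $X_0V=(F',-F'u)$, where $u_i=V_{n+1,n+1}/V_{ii}$. The pair $(F',u)$ has a joint density, and $F'$ is almost surely invertible. Hence $X_0V$ has a density on $\mathbb R^{n\times(n+1)}$.

Translation is continuous in $L^1$. So taking $\nu=(x,0,\dots,0)^T$ changes the law of the data by $o(1)$ in total variation as $x\to0$. This holds uniformly in $\epsilon$, because adding independent noise does not increase the distance.

For fixed $x\ne0$, the eigenvector $V^{-1}\mathbf 1$ of $\Sigma$ gives $\Delta\ge x^2/\{4(n+1)\epsilon\}$. This exceeds $\rho$ for small $\epsilon$. Thus $\Pi(\rho)\le\alpha$, and the constant test gives equality. ∎

## Appendix C: Proof of Theorem 3.1

The two samples are equivalent to the independent triple $(Y,W,Z)$, where $Z\sim N_p(\nu',\Sigma)$ is $\sqrt N$ times the grand mean. The parameter $\nu'$ is unrestricted under both hypotheses. Our tests use only $(Y,W)$, so the upper bounds carry over.

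Each prior used for a lower bound, with $L$ fixed, is supported on matrices satisfying $\Sigma\preceq vI$ for some finite $v$. Take the same $v$ under both hypotheses. Given $(\nu,\Sigma)$, draw $\nu'\sim N_p(0,vI-\Sigma)$. Then $Z\sim N_p(0,vI)$ under both mixtures, independently of $(Y,W)$. It carries no information, so the lower bounds carry over as well. ∎
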